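# The joint plot of the average frontal plane: sharp bounds on its Procrustes loss

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In this paper the joint plot of the average frontal plane of three mode data is compared with the joint plots of the separate planes. Kroonenberg and de Leeuw (1977, appendix two) derive a rule for drawing the rows and columns of one matrix in a single figure. A three mode solution has one matrix per subject, and as a simplification they apply the rule to the average of these matrices. We ask what this simplification costs.

The loss of a figure is taken to be its mean squared Procrustes distance to the subjects' own joint plots. For arbitrary real planes, the plot of the average plane has at most $1+\sqrt2$ times the least possible loss. If the plot and its competitors are both restricted to $p$ dimensions, the factor is at most $1+\sqrt5$. Taken over all sizes of the data and all $p$, neither constant can be lowered, by this procedure or by any other that sees only the average plane.

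The first chapter contains the notation and the results quoted from the literature,

in the second chapter the problem is formulated and earlier work is discussed,

in the third chapter the upper bounds are proved, including a family of bounds connecting the two constants,

in the fourth chapter the matching lower bounds are constructed,

and in the fifth chapter it is shown that $1+\sqrt2$ becomes 2 for semidefinite or jointly diagonalisable planes, and that no other power scaling of the biplot has a finite constant.

## CHAPTER ONE

## Notation and some known inequalities

### 1.1. Matrices

All matrices are real. A *rotation* is a square orthonormal matrix, reflections included, and a *projector* is always orthogonal. An arithmetic mean is written "ave".

The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\dots$, continued with zeroes. We write $\|A\|$ for the Euclidean norm and $\|A\|_*=\sum_j s_j(A)$ for the nuclear norm. The matrix $A_{(q)}$ is the sum of the first $q$ terms of a singular value decomposition of $A$. In case of ties any choice is allowed.

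The following standard facts will be used freely (see Bhatia, 1997):

- $\|A\|\le\|A\|_*$ and $\|A'C\|_*\le\|A\|\,\|C\|$;
- multiplication by a projector increases no singular value;
- if rank $A\le p$, then $s_{j+p}(A+E)\le s_j(E)$ for all $j\ge1$ (Weyl's inequality).

### 1.2. Configurations

Let $W_1$ and $W_2$ have the same number of rows, and add zero columns until they have the same size. Their *Procrustes distance* $d(W_1,W_2)$ is the minimum of $\|W_1-W_2R\|$ over all rotations $R$. From Schönemann (1966),

$$d^2(W_1,W_2)=\|W_1\|^2+\|W_2\|^2-2\|W_1'W_2\|_* , \tag{1.1}$$

so the number of zero columns is immaterial. If $L$ has orthonormal columns, then

$$\big|\,\|L'W_1\|-\|L'W_2\|\,\big|\le d(L'W_1,L'W_2)\le d(W_1,W_2). \tag{1.2}$$

A *configuration* in $p$ dimensions is a matrix $W=\binom XY$ with $X\in R^{l\times p}$ (the row points) and $Y\in R^{m\times p}$ (the column points). Its *product* and its *imbalance* are

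$$Z(W)=XY',\qquad B(W)=X'X-Y'Y .$$

### 1.3. Two quoted results

Powers and Størmer (1970) show that positive semidefinite $P$ and $Q$ satisfy

$$\|P-Q\|^2\le\|P^2-Q^2\|_* . \tag{1.3}$$

Tu et al. (2016, lemma 5.4) show the following. If $W_1$ and $W_2$ have the same size and the least eigenvalue of $W_2'W_2$ is $\lambda>0$, then

$$d^2(W_1,W_2)\le\frac{\|W_1W_1'-W_2W_2'\|^2}{2(\sqrt2-1)\lambda}. \tag{1.4}$$

This second result is needed only in section 3.3.

## CHAPTER TWO

## Joint plots and two ways of averaging them

### 2.1. The joint plot of one matrix

Let $A=U\Lambda V'$ be the singular value decomposition of $A\in R^{l\times m}$, with the zero singular values left out. Among the decompositions $A=XY'$, Kroonenberg and de Leeuw choose the one that minimizes the sum of the $lm$ squared distances between row points and column points. Up to a rotation it is

$$X=(l/m)^{1/4}U\Lambda^{1/2},\qquad Y=(m/l)^{1/4}V\Lambda^{1/2}.$$

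We compare two figures by the mean squared displacement of the row points plus that of the column points. If the factors $(l/m)^{1/4}$ and $(m/l)^{1/4}$ are divided out of all figures, this measure becomes $(lm)^{-1/2}\|W_1-W_2\|^2$. Constant factors do not affect our ratios, so we can work with $d$ and the following definition.

**Definition 2.1.** The *joint plot* of $A$ is
$$J(A)=\binom{U\Lambda^{1/2}}{V\Lambda^{1/2}},$$
and its joint plot in $q$ dimensions is $J_q(A)=J(A_{(q)})$.

The plot $J(A)$ is determined up to a rotation, its product is $A$, and its imbalance is zero. Conversely, suppose that $X$ has orthogonal columns, that $Y$ has orthogonal columns, and that corresponding columns have equal lengths. Then $\binom XY$ is the joint plot of $XY'$.

### 2.2. The average plane and the consensus

Let $Z_1,\dots,Z_n\in R^{l\times m}$ be frontal planes, with average $\bar Z$. In a Tucker 2 analysis these are the fitted planes $Z_k=GC_kH'$, and the figure of Kroonenberg and de Leeuw is $J(G\bar CH')=J(\bar Z)$. Nothing below depends on how the planes were obtained.

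The usual way to summarize $n$ figures is generalized Procrustes analysis (Gower, 1975; ten Berge, 1977).

**Definition 2.2.** The *loss* of a configuration $W$ is
$$\sigma(W)=\operatorname{ave}_k\, d^2\big(W,J(Z_k)\big).$$
Its minimum over all configurations in $p$ dimensions is $\sigma_p$, and a minimizer is a *consensus* in $p$ dimensions. We put $\sigma_\infty=\min_p\sigma_p=\sigma_{l+m}$.

The minima exist because $\sigma$ is continuous and tends to infinity with $\|W\|$. A consensus need not itself be a joint plot.

Our problem is to compare $\sigma(J(\bar Z))$ with $\sigma_\infty$, and $\sigma(J_q(\bar Z))$ with $\sigma_p$ for $p\le q$. It is not evident that the ratios are bounded. Planes may cancel in the average, $J$ is not Lipschitz continuous, and $J_q$ is not even continuous.

### 2.3. Earlier work

Joint plots are discussed by Kroonenberg (1983) and Kiers (2000). They are the symmetrically scaled case of the biplot of Gabriel (1971).

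For positive semidefinite planes the unrestricted consensus corresponds to the Bures–Wasserstein barycentre. Bhatia, Jain and Lim (2019) show that the barycentre of positive definite matrices lies below their arithmetic mean in the semidefinite order. A factor 2 for $J(\bar Z)$ is an easy consequence. That argument has no counterpart for planes which can cancel, and we will see that the factor 2 is then false.

For rectangular matrices there are perturbation bounds for $J$, for instance in Tu et al. (2016) and Huang and Gu (2026). They require the perturbation to be small compared with a singular value or a gap. The Hölder estimates of Ricard (2015) for the map $U\Lambda V'\mapsto U\Lambda^{1/2}V'$ need no such condition. However, they bound squared distances by $\|Z_k-\bar Z\|_*$, which is of first order in the individual differences, whereas $\sigma_\infty$ can be of second order.

Both ways of averaging also occur in the federated training of low rank factors. Bai et al. (2024) average the products and decompose again, while Zhang et al. (2026) rotate the factors and then average. We know of no earlier bound on the above ratios for general planes.

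## CHAPTER THREE

## The loss of the joint plot of the average plane

### 3.1. Preliminary lemmas

The first lemma shows that two configurations are close if their products are close and their imbalances are small.

**Lemma 3.1.** For any two configurations,
$$d^2(W_1,W_2)\le 2\|Z(W_1)-Z(W_2)\|_*+\|B(W_1)\|_*+\|B(W_2)\|_* .$$

*Proof.* Put $A=(X_1,\;X_2)$ and $C=(Y_1,\;-Y_2)$. Then

$$AC'=Z(W_1)-Z(W_2),\qquad A'A-C'C=\begin{pmatrix}B(W_1)&W_1'W_2\\ W_2'W_1&B(W_2)\end{pmatrix}.$$

Let $P=(A'A)^{1/2}$ and $Q=(C'C)^{1/2}$. The polar decompositions of $A$ and $C$ give $\|AC'\|_*=\|PQ\|_*\ge\operatorname{Tr}PQ$. Using (1.3),

$$\|W_1\|^2+\|W_2\|^2-2\|AC'\|_*\le\|P-Q\|^2\le\|A'A-C'C\|_* .$$

By the triangle inequality the right hand side is at most
$$\|B(W_1)\|_*+\|B(W_2)\|_*+2\|W_1'W_2\|_* .$$
The lemma now follows from (1.1). ∇∇

The next lemma is a form of an inequality of Fuchs and van de Graaf (1999). We include the short proof.

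**Lemma 3.2.** For any configuration, $\;4\|Z(W)\|_*^2+\|B(W)\|_*^2\le\|W\|^4$.

*Proof.* Add zero rows until $X$ and $Y$ have the same size. Premultiplying $Y$ by a rotation changes none of the three norms, so we may assume that $XY'$ is positive semidefinite. Then
$$\|X\pm Y\|^2=\|W\|^2\pm2\|Z(W)\|_* .$$
The matrix $B(W)$ is the symmetric part of $(X-Y)'(X+Y)$. Hence $\|B(W)\|_*\le\|X-Y\|\,\|X+Y\|$, and squaring gives the result. ∇∇

A consensus generally has the wrong product, and it is generally not balanced. The main point is that these two defects cannot both be as large as $\sigma_p$ would separately allow.

**Lemma 3.3.** Let $M$ be a consensus in $p$ dimensions, and put
$$e=\|\bar Z-Z(M)\|_*,\qquad b=\|B(M)\|_* .$$
Then

a. $4e^2+b^2\le\sigma_p^2$;

b. $\sigma(W)\le\sigma_p+d^2(W,M)$ for every configuration $W$, in any number of dimensions.

*Proof.* Add zero columns so that all configurations concerned have the same size. Let $P$ be the projector on the first $p$ coordinates, so that $M=MP$. Let $W_k$ be a rotated version of $J(Z_k)$ nearest to $M$. Put $D_k=W_k-M$ and $\bar D=\operatorname{ave}D_k$.

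The matrix $M_1=\operatorname{ave}W_kP$ is a configuration in $p$ dimensions, and

$$\sigma_p=\operatorname{ave}\|D_k\|^2=\operatorname{ave}\|W_k-M_1\|^2+\|M_1-M\|^2\ge\sigma_p+\|M_1-M\|^2 .$$

Thus

$$M=\operatorname{ave}W_kP,\qquad \bar DP=0. \tag{3.1}$$

a. We have $Z(M+D_k)=Z_k$ and $P\,B(M+D_k)\,P=0$. Expand both equations and average over $k$. The terms linear in $D_k$ vanish, because $M=MP$ and $\bar DP=0$. This leaves

$$\bar Z-Z(M)=\operatorname{ave}Z(D_k),\qquad B(M)=-P\,\big(\operatorname{ave}B(D_k)\big)\,P .$$

So the vector $(2e,b)$ is coordinatewise at most the average of the vectors $(2\|Z(D_k)\|_*,\|B(D_k)\|_*)$. By lemma 3.2 the $k$-th of these has length at most $\|D_k\|^2$. Therefore $(2e,b)$ has length at most $\sigma_p$.

b. Rotate $W$ so that $\|W-M\|=d(W,M)$. The two matrices $W^\pm=WP\pm W(I-P)$ are rotated versions of $W$, and both are at this same distance from $M$. By (3.1),

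$$\sigma(W)\le\operatorname{ave}\|W_k-W^\pm\|^2=\sigma_p+d^2(W,M)\mp2\operatorname{Tr}\bar D'W .$$

For one of the two signs the last term is not positive. ∇∇

The last lemma deals with truncation. The idea that spare dimensions make truncation less harmful is familiar from hard thresholding in the Euclidean norm (cf. Shen and Li, 2018).

**Lemma 3.4.** If rank $A\le p\le q$, then $\;\|\bar Z_{(q)}-A\|_*\le(1+p/q)\,\|\bar Z-A\|_*$.

*Proof.* Put $E=\bar Z-A$ and $T=\bar Z-\bar Z_{(q)}$. Let $P_0$ project on the column space of $\bar Z_{(q)}$, and let $P_0+P_1$ project on the sum of that space and the column space of $A$. Then $P_1$ is a projector of rank at most $p$, and $P_0T=0$. Hence

$$\bar Z_{(q)}-A=(P_0+P_1)(E-T)=(P_0+P_1)E-P_1T .$$

The first term has nuclear norm at most $\|E\|_*$. For the second, Weyl's inequality gives

$$\|P_1T\|_*\le\sum_{j=1}^p s_{q+j}(\bar Z)\le\sum_{j=1}^p s_{q-p+j}(E)\le\frac pq\sum_{j=1}^q s_j(E)\le\frac pq\|E\|_* .$$
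∇∇

### 3.2. The plot of the average plane is within a constant factor of the consensus

For $0\le\rho\le1$ define
$$\kappa(\rho)=1+\sqrt{1+(1+\rho)^2},$$
so that $\kappa(0)=1+\sqrt2$ and $\kappa(1)=1+\sqrt5$.

**Theorem 3.5.** Let $Z_1,\dots,Z_n\in R^{l\times m}$ be arbitrary. Then

a. $\sigma(J(\bar Z))\le(1+\sqrt2)\,\sigma_\infty$;

b. $\sigma(J_q(\bar Z))\le\kappa(p/q)\,\sigma_p$ for $1\le p\le q$, and in particular $\sigma(J_p(\bar Z))\le(1+\sqrt5)\,\sigma_p$;

c. $\sigma(J(A))\le(1+\sqrt2)\,\sigma_\infty+2\|A-\bar Z\|_*$ for every $A\in R^{l\times m}$.

*Proof.* Let $M$, $e$ and $b$ be as in lemma 3.3. A joint plot has no imbalance, so lemmas 3.3b and 3.1 give, for every $A$,

$$\sigma(J(A))\le\sigma_p+2\|A-Z(M)\|_*+b. \tag{3.2}$$

By lemma 3.3a and the Cauchy–Schwarz inequality, for every $c\ge0$,

$$2ce+b\le\sqrt{1+c^2}\;\sigma_p. \tag{3.3}$$

Take $p=l+m$, insert $\|A-Z(M)\|_*\le\|A-\bar Z\|_*+e$ in (3.2), and use (3.3) with $c=1$. This proves c., and a. is the case $A=\bar Z$.

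For b. take $A=\bar Z_{(q)}$. As $Z(M)$ has rank at most $p$, lemma 3.4 gives $\|A-Z(M)\|_*\le(1+p/q)e$. Now use (3.3) with $c=1+p/q$. ∇∇

Part c. applies when the $Z_k$ are the observed planes and $A=G\bar CH'$ is the fitted average. The extra term is then twice the nuclear norm of the average residual.

### 3.3. Subjects who nearly agree

The factor for $J_p(\bar Z)$ tends to one when the disagreement is small compared with the last plotted singular value.

**Theorem 3.6.** If $\mu=s_p(\bar Z)>0$, then
$$\sigma(J_p(\bar Z))\le\sigma_p\Big(1+(1+\sqrt2)\frac{\sigma_p}{\mu}\Big).$$

*Proof.* Let $M$, $e$ and $b$ be as in lemma 3.3. Put $W=J_p(\bar Z)$, $N=MM'-WW'$ and $S=\operatorname{diag}(I_l,-I_m)$. We use a computation that is standard in low rank matrix recovery. Comparing the four blocks of $N$ gives

$$\|N\|^2=\operatorname{Tr}NSNS+4\|Z(M)-\bar Z_{(p)}\|^2 .$$

Since $W'SW=B(W)=0$,

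$$\operatorname{Tr}NSNS=\|B(M)\|^2-2\|M'SW\|^2\le b^2 .$$

Lemmas 3.4 and 3.3a now give $\|N\|^2\le b^2+16e^2\le4\sigma_p^2$. The least eigenvalue of $W'W$ is $2\mu$. By (1.4), $d^2(M,W)\le(1+\sqrt2)\sigma_p^2/\mu$, and lemma 3.3b completes the proof. ∇∇

The loss $\hat\sigma=\sigma(J_p(\bar Z))$ can be computed directly from (1.1). Since $\sigma_p\le\hat\sigma$, theorems 3.5 and 3.6 enclose the global minimum without any Procrustes iterations:

$$\max\Big\{\frac{\hat\sigma}{1+\sqrt5},\ \hat\sigma-(1+\sqrt2)\frac{\hat\sigma^2}{\mu}\Big\}\le\sigma_p\le\hat\sigma .$$

## CHAPTER FOUR

## The constants cannot be lowered

### 4.1. Fans

All examples in this chapter are made from one building block. Let $u_1,u_2,\dots$ be orthonormal in $R^l$, and let $v_1,v_2,\dots$ be orthonormal in $R^m$. Put

$$f_j=\frac1{\sqrt2}\binom{u_j}{v_j},\qquad f_j^-=\frac1{\sqrt2}\binom{u_j}{-v_j}.$$

These unit vectors are the joint plots of $\frac12u_jv_j'$ and $-\frac12u_jv_j'$.

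Let $T$ be a set of $\nu$ indices, let $g$ be a unit vector orthogonal to all $u_j$, and let $0<\tau<1$. The *fan* on $(T,g)$ consists of the $2\nu$ columns

$$w_{i\pm}=a\binom{\sqrt{1-\tau^2}\,g\pm\tau u_i}{\pm v_i},\qquad i\in T,\qquad a^2=\frac{\nu}{2\tau}.$$

Their mean is written $w_0$. Both halves of $w_{i\pm}$ have length $a$, so each of these columns is a joint plot.

**Lemma 4.1.**

a. $\|w_{i\pm}\|^2=\nu/\tau$ and $\|w_{i\pm}-w_0\|^2=\nu(1+\tau^2)/(2\tau)$.

b. $\operatorname{ave}Z(w_{i\pm})=\frac12\sum_{i\in T}u_iv_i'$.

c. If $c>0$ and $\tau=\tau(c)=c/(1+\sqrt{1+c^2})$, then
$$\frac{2\tau}{1+\tau^2}\Big(c+\frac1\tau\Big)=1+\sqrt{1+c^2}.$$

*Proof.* Parts a. and b. follow from
$$w_{i\pm}-w_0=\pm a\binom{\tau u_i}{v_i},\qquad Z(w_{i\pm})=a^2\big(\tau u_i\pm\sqrt{1-\tau^2}\,g\big)v_i' .$$
For c. write $c=\tan\theta$ with $0<\theta<\pi/2$. Then $\tau=\tan(\theta/2)$, and the left hand side is $c\sin\theta+1+\cos\theta$. ∇∇

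In each example below the planes are not all equal, so that $\sigma_p\ge\sigma_\infty>0$.

### 4.2. Theorem 3.5 is sharp for every ratio of dimensions

**Theorem 4.2.** Let $1\le p\le q$ and $q\ge2$. There are $2q$ planes of rank $p$ and size $(p+q)\times(p+q-1)$ for which $\bar Z_{(q)}$ is unique and
$$\sigma(J_q(\bar Z))\ge\big(\kappa(p/q)-6/\sqrt q\big)\,\sigma_p .$$
For $p=1$ they satisfy $J_q(\bar Z)=J(\bar Z)$.

*Proof.* Take a fan with $T=\{1,\dots,q\}$ and $\tau=\tau(1+p/q)\ge\sqrt2-1$. Put $\gamma^2=1-1/q$. By section 2.1 the configurations

$$W_{i\pm}=(w_{i\pm},\ \gamma f_{q+1},\dots,\gamma f_{q+p-1})$$

are the joint plots of their products. We take these products as the planes.

By lemma 4.1b, $\bar Z$ has $q$ singular values $\frac12$ and $p-1$ singular values $\frac12\gamma^2$, and $J_q(\bar Z)=(f_1,\dots,f_q)$. As $\gamma^2(p-1)\ge p-2$, equation (1.1) gives

$$d^2(J_q(\bar Z),W_{i\pm})\ge q+(p-2)+q/\tau-2\sqrt{q/\tau}.$$

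Replacing $w_{i\pm}$ by $w_0$ in $W_{i\pm}$ gives a configuration in $p$ dimensions, which shows that $\sigma_p\le q(1+\tau^2)/(2\tau)$. By lemma 4.1c, and because $2\tau\le1+\tau^2$, the ratio of the two losses is at least
$$\kappa(p/q)-\frac2q-\frac2{\sqrt{q\tau}}\ \ge\ \kappa(p/q)-\frac6{\sqrt q}.$$
∇∇

Letting $q\to\infty$ with $p/q$ fixed shows that theorem 3.5b is sharp. Letting $q\to\infty$ with $p=1$ shows that theorem 3.5a is sharp, even for planes of rank one.

### 4.3. No procedure based on the average plane does better

One might hope to lower the constants by shrinking the singular values of $\bar Z$, or by some other use of $\bar Z$. We exclude this by constructing many data sets with the same average plane, such that no single figure serves all of them.

**Definition 4.3.** An *average plane procedure* is any rule that assigns a configuration to the matrix $\bar Z$. The rule may also depend on $n$ and, if a dimension $p$ is prescribed, on $p$.

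One more lemma is needed. Divide $\{1,\dots,\nu^2\}$ into sets $T_1,\dots,T_\nu$ of $\nu$ indices each. Let $E_h$ be the projector in $R^{\nu^2}$ on the coordinates in $T_h$, and put $P_h=I-E_h$.

**Lemma 4.4.** Let $A$ have $\nu^2$ rows, rank at most $\nu^2-\nu+1$, and $\|A\|^2\ge\nu$. Then
$$\operatorname{ave}_h d^2(A,P_h)\ge\nu-2+\big(\|A\|/\sqrt\nu-1\big)^2 .$$

*Proof.* Choose a projector $Q$ of rank $\nu-1$ with $QA=0$. After adding zero columns, let $D_h=AR_h-P_h$, where the rotation $R_h$ attains the Procrustes distance. Then

$$\|D_h\|^2=\|QP_h\|^2+\|(I-Q)D_h\|^2 .$$

The average of the first term is $(\nu-1)(1-1/\nu)\ge\nu-2$.

For the second term, note that $E_h(I-Q)D_h=E_hAR_h+E_hQP_h$. Hence

$$\|E_hA\|\le\|(I-Q)D_h\|+\|E_hQ\| .$$

The root mean square over $h$ of the left hand side is $\|A\|/\sqrt\nu$, and that of $\|E_hQ\|$ is less than one. By Minkowski's inequality the root mean square of $\|(I-Q)D_h\|$ is at least $\|A\|/\sqrt\nu-1$. ∇∇

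**Theorem 4.5.** Let an average plane procedure and $\varepsilon>0$ be given, and write $W$ for the configuration that the procedure produces.

a. There are planes for which $\sigma(W)\ge(1+\sqrt2-\varepsilon)\,\sigma_\infty$ and $\sigma_\infty>0$.

b. If $W$ always has at most the prescribed number $p$ of dimensions, there are a $p$ and planes of rank $p$ for which $\sigma(W)\ge(1+\sqrt5-\varepsilon)\,\sigma_p$ and $\sigma_p>0$.

*Proof.*

a. Take a fan with $T=\{1,\dots,\nu\}$, $\nu\ge2$ and $\tau=\tau(1)$. Put $\gamma^2=\nu/(\nu-1)$. Let $W_{i\pm}$ be the configuration

$$(w_{i\pm},\ \gamma f_1^-,\dots,\gamma f_\nu^-)$$

with the column $\gamma f_i^-$ replaced by zero. By section 2.1 it is a joint plot. By lemma 4.1b the products of these plots have average zero. Furthermore $\|W_{i\pm}\|^2=\nu(1+1/\tau)$. Comparison with $(w_0,\gamma f_1^-,\dots,\gamma f_\nu^-)$ gives

$$\sigma_\infty\le\nu(1+\tau^2)/(2\tau)+2 .$$

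Now take $l=\nu(\nu+1)$ and $m=\nu^2$, and construct $\nu$ such data sets in mutually orthogonal subspaces. All have $\bar Z=0$ and $n=2\nu$, so the procedure produces the same $W$ for each.

For at least one data set, the projector $Q$ on the span of its plots satisfies $\|QW\|^2\le\|W\|^2/\nu$. For that data set (1.1) gives

$$d^2(W,W_{i\pm})\ge\|W\|^2+\|W_{i\pm}\|^2-\frac{2}{\sqrt\nu}\|W\|\,\|W_{i\pm}\|\ge\Big(1-\frac1\nu\Big)\|W_{i\pm}\|^2 .$$

Thus $\sigma(W)\ge(\nu-1)(1+1/\tau)$. By lemma 4.1c the resulting lower bound for $\sigma(W)/\sigma_\infty$ tends to $1+\sqrt2$ as $\nu\to\infty$.

b. Take $l=\nu^2+\nu$, $m=\nu^2$, $p=\nu^2-\nu+1$ and $\tau=\tau(2)$. Let $g_1,\dots,g_\nu$ complete $u_1,\dots,u_{\nu^2}$ to an orthonormal basis. We use three matrices with orthonormal columns:

- $F$ has the columns $f_j$, $j=1,\dots,\nu^2$;
- $F_h$ has the columns $f_j$, $j\notin T_h$;
- $\Gamma$ has the columns $\binom{g_h}{0}$, $h=1,\dots,\nu$.

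The $h$-th data set has the joint plots $(F_h,w)$, where $w$ runs through the fan on $(T_h,g_h)$. Write $\sigma^{(h)}$ for its loss. All $\nu$ data sets have $\bar Z=\frac12\sum_ju_jv_j'$ and $n=2\nu$, so they receive the same $W$. Comparison with $(F_h,w_0)$ gives

$$\sigma_p^{(h)}\le\nu\,\frac{1+\tau^2}{2\tau}=\frac{\sqrt5}{2}\,\nu. \tag{4.1}$$

If $\sigma^{(h)}(W)>4\nu$ for some $h$ we are done, because $8/\sqrt5>1+\sqrt5$. Assume therefore that $\sigma^{(h)}(W)\le4\nu$ for all $h$. The constants in the $O$-terms below are absolute.

Some plot $W^*$ of the first data set has $d(W,W^*)\le2\sqrt\nu$. This plot satisfies
$$\|W^*\|^2\le\nu^2+\nu/\tau,\qquad \|F'W^*\|^2\ge\nu^2-\nu,\qquad \|\Gamma'W^*\|^2\le\nu/\tau .$$
From (1.2) we obtain

$$\|W\|=O(\nu),\qquad\|F'W\|\ge\nu-O(\sqrt\nu),\qquad\|\Gamma'W\|=O(\sqrt\nu). \tag{4.2}$$

By (1.1) and the triangle inequality for the nuclear norm,

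$$d^2\big(W,(F_h,w)\big)\ge d^2(W,F_h)+\nu/\tau-2\|W'w\|. \tag{4.3}$$

We average (4.3) over all $h$ and all $w$ in the $h$-th fan.

For the first term, (1.2) gives $d(W,F_h)\ge d(F'W,P_h)$. The matrix $F'W$ has rank at most $p$. For large $\nu$, lemma 4.4 and (4.2) therefore give

$$\operatorname{ave}_h d^2(W,F_h)\ge2\nu-O(\sqrt\nu).$$

For the last term, the cross products in $\|W'w\|^2$ cancel when the two signs are averaged. The vectors $\binom{\tau u_i}{v_i}$ are orthogonal and have squared length less than 2. Hence, by (4.2),

$$\operatorname{ave}\|W'w\|^2\le a^2\Big(\frac{\|\Gamma'W\|^2}{\nu}+\frac{2\|W\|^2}{\nu^2}\Big)=O(\nu),$$

and so $\operatorname{ave}\|W'w\|=O(\sqrt\nu)$.

It follows that for at least one $h$
$$\sigma^{(h)}(W)\ge(2+1/\tau)\,\nu-O(\sqrt\nu).$$
Divide by (4.1) and let $\nu\to\infty$. By lemma 4.1c the bound tends to $1+\sqrt5$. ∇∇

Two restrictions should be noted. The examples grow in size, and we have not determined the best constants for fixed $l$, $m$, $n$ or $p$. Also, theorem 4.5 does not cover procedures that look at the separate planes. For instance, averaging lemma 3.3b over $W=J(Z_k)$ gives the familiar fact that the best individual plot has loss at most $2\sigma_\infty$.

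## CHAPTER FIVE

## Special planes and other scalings

### 5.1. Semidefinite planes

The first bound in the following theorem is the known consequence mentioned in section 2.3.

**Theorem 5.1.** If all planes are symmetric and positive semidefinite, then
$$\sigma(J(\bar Z))\le2\sigma_\infty,\qquad \sigma(J_q(\bar Z))\le(2+p/q)\,\sigma_p\quad(p\le q).$$

*Proof.* Each $J(Z_k)$ has $X=Y$. By (3.1) the same holds for $M$, so that $b=0$ and $2e\le\sigma_p$. Use this in place of (3.3) in the proof of theorem 3.5. ∇∇

### 5.2. Planes with a diagonalisable core

Kroonenberg and de Leeuw (1977, appendix one) rotate the core towards diagonal form. If this can be done exactly, the constant is again 2, although the planes may now cancel.

**Theorem 5.2.** Let $Z_k=GC_kH'$, where $G$ and $H$ have orthonormal columns and all $C_k$ are diagonal. Then $\sigma(J(\bar Z))\le2\sigma_\infty$.

*Proof.* Let $g_j$ and $h_j$ be the columns of $G$ and $H$, and let $z_{jk}$ be the $j$-th diagonal element of $C_k$. Write $z^\pm=\max(\pm z,0)$.

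The vectors $\phi_j^\pm=2^{-1/2}\binom{g_j}{\pm h_j}$ are orthonormal. The plot $J(Z_k)$ has the columns $(2z_{jk}^\pm)^{1/2}\phi_j^\pm$, at least half of which are zero, and the same holds for $J(\bar Z)$. For every $W$,

$$d^2(W,J(Z_k))\ge\sum_{j,\pm}\Big(\|W'\phi_j^\pm\|-(2z_{jk}^\pm)^{1/2}\Big)^2 ,$$

with equality for $W=J(\bar Z)$. It therefore suffices to compare the contributions of a single index $j$, which we drop from the notation.

Put $u=\operatorname{ave}z_k^+$, $v=\operatorname{ave}z_k^-$, $x=\operatorname{ave}(z_k^+)^{1/2}$ and $y=\operatorname{ave}(z_k^-)^{1/2}$. By symmetry assume $u\ge v$. The contribution is at least $2(u+v-x^2-y^2)$ for every $W$, and it equals $4(u-x\sqrt{u-v})$ for $J(\bar Z)$. We must thus show that

$$x^2-x\sqrt{u-v}+y^2\le v .$$

Let $\theta$ be the proportion of positive $z_k$. By the Cauchy–Schwarz inequality, $x^2\le\theta u$ and $y^2\le(1-\theta)v$. The function $x^2-x\sqrt{u-v}$ is convex in $x$ and vanishes at zero. At $x=\sqrt{\theta u}$ it is at most $\theta u-\theta(u-v)=\theta v$. It is therefore at most $\theta v$ on the whole interval, which proves the inequality. ∇∇

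The constant 2 in theorems 5.1 and 5.2 is sharp. The $1\times1$ planes $1,0,\dots,0$ give the ratio $2/(1+n^{-1/2})$.

### 5.3. Other scalings of the biplot

For $0\le\alpha\le1$ the biplot with exponent $\alpha$ is
$$J^\alpha(A)=\binom{U\Lambda^\alpha}{V\Lambda^{1-\alpha}}.$$
Let $\sigma^\alpha$ be the loss of definition 2.2 with $J^\alpha$ in place of $J$. Kroonenberg and de Leeuw arrive at $\alpha=\frac12$ by asking that row and column points lie close together. It turns out that averaging singles out the same exponent.

**Theorem 5.3.** For every $n\ge2$ there are $n$ positive semidefinite $2\times2$ planes and a configuration $W$ in one dimension with $\sigma^\alpha(W)>0$ and
$$\sigma^\alpha(J^\alpha(\bar Z))\ge\tfrac18\,n^{|1-2\alpha|}\,\sigma^\alpha(W).$$
The same holds with $\bar Z_{(1)}$ in place of $\bar Z$.

*Proof.* Take $Z_1=\operatorname{diag}(1,0)$, take $Z_k=\operatorname{diag}(0,n^{-2})$ for $k\ge2$, and let $W=J^\alpha(Z_2)$. Then $0<\sigma^\alpha(W)\le4/n$.

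The first column of $J^\alpha(\bar Z)$ is orthogonal to $J^\alpha(Z_2)$, and its squared length is
$$n^{-2\alpha}+n^{-2(1-\alpha)}\ge n^{|1-2\alpha|-1}.$$
By (1.2), each of the $n-1$ planes with $k\ge2$ contributes at least this squared distance. The loss is therefore at least $\frac12n^{|1-2\alpha|-1}$, with or without the second column. ∇∇

### 5.4. Summary

1. For all real planes, the joint plot of the average plane has at most $1+\sqrt2$ times the loss of the consensus. In $p$ dimensions the factor is at most $1+\sqrt5$, and it tends to one as $\sigma_p/s_p(\bar Z)$ tends to zero.

2. Over all sizes and dimensions, no procedure based on the average plane has smaller constants.

3. Without truncation, the factor can exceed 2 only if the planes are neither all positive semidefinite nor jointly diagonalisable by orthonormal matrices.

4. Among the biplots with exponent $\alpha\in[0,1]$, only the joint plot has a factor that stays bounded as the number of subjects grows.

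## REFERENCES

Bai, J., Chen, D., Qian, B., Yao, L. and Li, Y. Federated fine-tuning of large language models under heterogeneous tasks and client resources. *Advances in Neural Information Processing Systems*, 2024.

Bhatia, R. *Matrix analysis.* New York: Springer, 1997.

Bhatia, R., Jain, T. and Lim, Y. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 2019, 37, 165–191.

Fuchs, C.A. and van de Graaf, J. Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Transactions on Information Theory*, 1999, 45, 1216–1227.

Gabriel, K.R. The biplot graphic display of matrices with application to principal component analysis. *Biometrika*, 1971, 58, 453–467.

Gower, J.C. Generalized Procrustes analysis. *Psychometrika*, 1975, 40, 33–51.

Huang, C. and Gu, Y. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740, 2026.

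Kiers, H.A.L. Some procedures for displaying results from three-way methods. *Journal of Chemometrics*, 2000, 14, 151–170.

Kroonenberg, P.M. *Three-mode principal component analysis: theory and applications.* Leiden: DSWO Press, 1983.

Kroonenberg, P.M. and de Leeuw, J. *TUCKALS2: a principal component analysis of three mode data.* Research bulletin, University of Leiden, 1977.

Powers, R.T. and Størmer, E. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970, 16, 1–33.

Ricard, É. Hölder estimates for the noncommutative Mazur maps. *Archiv der Mathematik*, 2015, 104, 37–45.

Schönemann, P.H. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 1966, 31, 1–10.

Shen, J. and Li, P. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 2018, 18.

ten Berge, J.M.F. Orthogonal Procrustes rotation for two or more matrices. *Psychometrika*, 1977, 42, 267–276.

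Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. Low-rank solutions of linear matrix equations via Procrustes flow. *International Conference on Machine Learning*, 2016. arXiv:1507.03566.

Zhang, H., Kim, D., Cha, S. and Vikalo, H. FedRot-LoRA: mitigating rotational misalignment in federated LoRA. arXiv:2602.23638, 2026.
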